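# The Price of an Unknown Direction: Minimax Regret with an Unknown Monotone Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-design minimax regret under logarithmic loss for experts $p(\langle \mathbf w,\mathbf x\rangle)$, when both the weight vector $\mathbf w\in\mathbb R^d$ and the monotone link $p$ are chosen in hindsight. We ask how much regret is caused by not knowing the direction of $\mathbf w$. A smooth parameter costs $\frac12\log T$, and the direction of a separating hyperplane costs $\log T$ per parameter. We show that for uniform features on the sphere the answer is neither: the direction costs $\frac23(d-1)\log T+O(\log\log T)$. If it is confined to a spherical cap, its cost has a phase transition at radius $T^{-2/3}$. For worst-case features the cost is $(d-1)\log T+O(\log\log T)$, half of what counting orderings gives. The proofs compare the minimax distribution of the labels with its rearrangements, using convex minorants, concentration of measure, a reflection argument and cuttings.

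**Keywords:** online learning, minimax regret, Shtarkov sum, single-index model, discrete geometry

## 1. Introduction

Under logarithmic loss, each parameter of a smooth class of experts adds $\frac12\log T$ to the minimax regret (Rissanen, 1996). Drmota et al. (2026a) showed that large logistic weights are more expensive. They can fit every *splitable* (linearly separable) label sequence, and these sequences alone contribute $(d-1)\log T$. The same paper introduces the class $\mathcal H^{\mathsf{mono}}$ of experts with a monotone link, and bounds its regret by $2d\log T+1$. That argument treats one link at a time. Here we ask what the weights cost when the link is unknown too.

The learner is given features $\mathbf x^T=(\mathbf x_1,\dots,\mathbf x_T)$ in $\mathbb R^d$, where $d\ge2$ is fixed. It assigns probabilities to labels $y_t\in\{0,1\}$ sequentially and competes with

$$\mathcal H^{\mathsf{mono}}=\{\mathbf x\mapsto p(\langle\mathbf w,\mathbf x\rangle):\ \mathbf w\in\mathbb R^d,\ p:\mathbb R\to[0,1]\text{ nondecreasing}\}.$$

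For $p\in[0,1]^T$ write $P_p(y)=\prod_t p_t^{y_t}(1-p_t)^{1-y_t}$. By Shtarkov (1987), the minimax regret is

$$r(\mathbf x^T)=\log\sum_{y\in\{0,1\}^T}\ \sup_{f\in\mathcal H^{\mathsf{mono}}}P_{(f(\mathbf x_1),\dots,f(\mathbf x_T))}(y).$$

Let $\bar r_T$ be its average over independent uniform features on the unit sphere $\mathbb S\subset\mathbb R^d$, and let $r_T^*$ be its maximum over all features.

If $\mathbf w$ is known and the projections $\langle\mathbf w,\mathbf x_t\rangle$ are distinct, the regret is $\log I_T$, where

$$I_T=\sum_y\Lambda(y),\qquad \Lambda(y)=\max_{p_1\le\dots\le p_T}P_p(y).$$

This number depends on neither $\mathbf w$ nor the features. We therefore define the *price of the direction* as

$$\Delta(\mathbf x^T)=r(\mathbf x^T)-\log I_T .$$

### 1.1. Related Work

For the logistic link, Qian et al. (2024) obtained regret $O(d\log T)$ with unbounded weights. Chardon et al. (2026) bounded the Shtarkov sum of every design by $\sum_{j\le d}\binom Tj$. Drmota et al. (2026a,b) studied the average regret as a function of the weight radius, the second paper for a family of links that includes the probit. All of these results assume a known link.

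For an unknown link and a known direction, Kotłowski et al. (2016) proved the regret bound $O(T^{1/3}\log^{2/3}T)$. With both unknown, the class is the monotone single-index model (Kalai and Sastry, 2009; Balabdaoui et al., 2019a). Under regularity conditions its direction can be estimated at rate $T^{-1/2}$ (Balabdaoui et al., 2019b), which might suggest the price $\frac12(d-1)\log T$. The only earlier bound on the price that we know of is $0\le\Delta\le2(d-1)\log T$ for distinct features, which follows by counting linearly induced orderings (Cover, 1967).

We use several classical tools. The evaluation of $I_T$ is a routine consequence of a lattice path identity (Bizley, 1954; see also Spitzer, 1956). For Poisson descriptions of the faces of a random walk's hull, see Abramson and Pitman (2011). Our factorization of permutations extends a standard one for banded matrices (Strang, 2011).

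### 1.2. Summary of Contributions

**Theorem 1 (Informal)**

(i) *For uniform features on the sphere, in expectation and with high probability,*
$$\Delta(\mathbf x^T)=\tfrac23(d-1)\log T+O(\log\log T).$$

(ii) *For worst-case features, on the sphere or in all of $\mathbb R^d$,*
$$\max_{\mathbf x^T}\Delta(\mathbf x^T)=(d-1)\log T+O(\log\log T).$$

The precise statements are Theorems 6 and 7.

A heuristic explains the exponent $2/3$. For the label sequences that dominate $I_T$, the best link has about $T^{1/3}$ jumps of height $T^{-1/3}$. Turning $\mathbf w$ by an angle $\theta$ moves about $T\theta$ labels across each jump. The maximum log-likelihood then changes with variance about $T^{1/3}\cdot T^{-2/3}\cdot T\theta$, which is of order one at $\theta=T^{-2/3}$.

The difficulty is the mean of this change. With the jumps held fixed it is polynomially large, and it cancels only after the jumps are re-optimized. Our proofs use exact symmetries to avoid computing it.

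## 2. Main Results

We first describe the minimax distribution for a known direction and prove the lower bounds. We then outline the upper bounds, which are proved in Section 3, and state the theorems.

Throughout, $T$ is large, $\ell=\log T$, and $c,C$ are positive constants depending only on $d$. A quantity is *negligible* if it is $O(T^{-A})$ for every $A$, uniformly in all parameters other than $d$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We take union bounds over polynomially many such events without comment.

**Orderings.** Let $Q=\Lambda/I_T$, a distribution on $\{0,1\}^T$. Suppose the features are distinct. Call $\mathbf u\in\mathbb S$ *generic* if the numbers $\langle\mathbf u,\mathbf x_t\rangle$ are distinct. Let $y^{\mathbf u}$ be $y$ listed in increasing order of these numbers, and put $Q_{\mathbf u}(y)=Q(y^{\mathbf u})$. Breaking ties only removes constraints on the link, so

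$$e^{\Delta(\mathbf x^T)}=\sum_y\max_{\mathbf u\text{ generic}}Q_{\mathbf u}(y).\tag{1}$$

Any $n$ hyperplanes through the origin form at most $M_d(n)=2\sum_{i<d}\binom{n-1}{i}$ chambers, with equality in general position (Cover, 1965). Applied to the hyperplanes $(\mathbf x_s-\mathbf x_t)^\perp$, this shows that (1) involves at most $T^{2(d-1)}$ different distributions.

If the direction is confined to an open spherical cap $\mathcal C$, we denote the price by $\Delta_{\mathcal C}$. Then (1) holds with $\mathbf u\in\mathcal C$.

**Typical Label Sequences.** Let $Y_k=y_1+\dots+y_k$, and let $G$ be the greatest convex minorant of $(Y_k)_{0\le k\le T}$. The maximum in $\Lambda(y)$ is attained at $\hat p_t=G_t-G_{t-1}$ (Robertson et al., 1988).

A *face* is a maximal interval on which $\hat p$ is constant, and that constant is its *slope*. The residuals $y_t-\hat p_t$ sum to zero on each face. Put

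$$\gamma=\ell^2T^{-1/3},\qquad \phi_t=\arcsin\sqrt{\hat p_t},\qquad\phi_0=0,\qquad\phi_{T+1}=\pi/2 .$$

The next two lemmas are proved in Appendix A.

**Lemma 2** $\ \log I_T=\frac32(\pi^2T)^{1/3}-\frac7{18}\log T+O(1)$.

**Lemma 3** *Fix a set $A\subset[T]$ and an integer $h\ge\ell$. For $y\sim Q$ the following hold w.o.p.*

(a) *Every interval of length $\gamma$ contains the values $\phi_t$ of at most $C\ell^2$ faces and at most $C\ell^4T^{2/3}$ indices. In particular, there are at most $CT^{1/3}$ faces.*

(b) *$\phi_j-\phi_i\le\gamma+C(j-i)/T$ for $0\le i\le j\le T+1$.*

(c) *For every face $F$, with slope $q$,*
$$\Big|\sum_{t\in A\cap F}(y_t-q)\Big|\le\ell\sqrt{q(1-q)|A\cap F|}+\ell^2 .$$

(d) *At most $T^{1/3}h^2\ell^3$ indices $k$ satisfy both $\hat p_k\in[\frac14,\frac34]$ and $Y_k-G_k\le h$.*

By (b), there is a constant $0<c_1\le\frac14$ such that w.o.p.

$$\hat p_t<\tfrac13\ \text{ for }t\le c_1T,\qquad \hat p_t>\tfrac23\ \text{ for }t\ge(1-c_1)T.\tag{2}$$

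An interval meets at most two faces that it does not contain. So by (c), w.o.p.

$$\Big|\sum_{t\in A}(y_t-\hat p_t)\Big|\le\ell\sqrt{|A|}+2\ell^2\quad\text{for every interval }A.\tag{3}$$

**Geometry of Ranks.** A small rotation changes every rank only slightly.

**Lemma 4** *Let the features be independent and uniform on $\mathbb S$. Fix $\mathbf v\in\mathbb S$ and $\ell^2/T\le\theta\le1$, and let $\psi_t=\angle(\mathbf v,\mathbf x_t)$. There is a constant $C_0$ such that, w.o.p., every interval of length $2\theta$ contains at most $C_0T\theta$ of the $\psi_t$. On this event, for every generic $\mathbf u$ within angle $\theta$ of $\mathbf v$, the $\mathbf u$-rank and the $\mathbf v$-rank of each feature differ by at most $C_0T\theta$.*

**Proof** The density of $\psi_t$ is proportional to $\sin^{d-2}\psi$, so the first claim follows from Chernoff's bound on a grid. If $\mathbf u$ and $\mathbf v$ order $\mathbf x_s$ and $\mathbf x_t$ differently, the triangle inequality gives $|\psi_s-\psi_t|\le2\theta$. Hence at most $C_0T\theta$ features pass a given feature from either side. ■

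**Lower Bound for Random Features.** Let $\theta_0=\ell^{15}T^{-2/3}$.

**Lemma 5** *For uniform features and fixed $\mathbf u,\mathbf v\in\mathbb S$ at angle $\theta\ge\theta_0$, the overlap $\mathbf E\sum_y\min(Q_{\mathbf u}(y),Q_{\mathbf v}(y))$ is negligible.*

**Proof** Let $\mathbf P_{\mathbf v}$ be the joint law of the features and of $y\sim Q_{\mathbf v}$, and define $\mathbf P_{\mathbf u}$ likewise. It suffices to find an event that holds w.o.p. under one law and has negligible probability under the other.

When working under $\mathbf P_{\mathbf v}$, we number the features by $\mathbf v$-rank. The label sequence then has law $Q$ and is independent of the features, so Lemma 3(c) applies to sets determined by the features. Put $a_t=\langle\mathbf v,\mathbf x_t\rangle=\cos\psi_t$ and $a_{T+1}=\infty$. Let $p$ be the optimal link equal to $\hat p_k$ on $[a_k,a_{k+1})$ and to $0$ below $a_1$. Given the $a_t$, the components of the features orthogonal to $\mathbf v$ are independent and uniform on spheres.

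*Step 1: large angles.* Suppose $\theta>T^{-0.4}$. We use the linear statistic $\mathbf V=\sum_ty_t\mathbf x_t$, as in Brillinger (1983). Under $\mathbf P_{\mathbf v}$, its component orthogonal to $\mathbf v$ is $O(\ell\sqrt T)$ w.o.p., by Hoeffding's inequality. Summation by parts, (3), and Hoeffding's inequality for $\sum a_t$ give

$$\langle\mathbf V,\mathbf v\rangle=\sum_t(\hat p_t-p(0))a_t+O(\ell\sqrt T).$$

All terms of the sum are nonnegative. W.o.p. $|a_t|\ge c$ on both ranges in (2), so one of those ranges contributes at least $cT$. Thus $\angle(\mathbf V,\mathbf v)\le C\ell/\sqrt T<\theta/2$ w.o.p. In the same way, $\angle(\mathbf V,\mathbf u)<\theta/2$ w.o.p. under $\mathbf P_{\mathbf u}$. These two events are disjoint.

*Step 2: a test for small angles.* Now let $\theta\le T^{-0.4}$, and set

$$m=T\theta,\qquad h=\lceil\ell^4\sqrt m\,\rceil,\qquad L=T^{1/3}h^2\ell^3 .$$

Write $\mathbf v=\mathbf u\cos\theta+\mathbf e\sin\theta$ with a unit vector $\mathbf e\perp\mathbf u$, and let $\epsilon_t=\operatorname{sign}\langle\mathbf e,\mathbf x_t\rangle$. A superscript $\mathbf u$ marks quantities computed from $y^{\mathbf u}$. Let $W$ be the set of features with label $1$ whose $\mathbf u$-rank $j$ satisfies

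$$\hat p_j^{\mathbf u}\in[\tfrac14,\tfrac34],\qquad Y^{\mathbf u}_j-G^{\mathbf u}_j\le h.\tag{4}$$

Our event is

$$\mathcal A=\Big\{|W|\le L,\ \ \sum_{t\in W}\epsilon_t\le\ell\sqrt L\Big\}.$$

Reflecting a feature in $\mathbf e^\perp$ flips its sign and changes neither $y^{\mathbf u}$ nor $W$. Under $\mathbf P_{\mathbf u}$ the signs are therefore independent fair coins given $W$. By Lemma 3(d) and Hoeffding's inequality, $\mathcal A$ holds w.o.p. under $\mathbf P_{\mathbf u}$.

*Step 3: a reflection inequality.* From now on we work under $\mathbf P_{\mathbf v}$. Reflection changes $a_t$ to $\tilde a_t=\langle\tilde{\mathbf v},\mathbf x_t\rangle$, where $\tilde{\mathbf v}=\mathbf u\cos\theta-\mathbf e\sin\theta$. If $\epsilon_t=-1$ then $\tilde a_t>a_t$, and we set $g_t=p(\tilde a_t)-p(a_t)\in[0,1]$. Otherwise we set $g_t=0$.

Condition on the labels, on each feature up to reflection, and on the signs outside $W$, keeping the original identities of the features. The conditional law $\nu$ of $\epsilon\in\{\pm1\}^W$ is proportional to $\Lambda(y^{\mathbf v})$. Let $\epsilon^U$ arise from $\epsilon$ by changing a set $U$ of minus signs to plus. All labels in $W$ are $1$, so reusing the link $p$ shows that

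$$\nu(\epsilon^U)\ge\nu(\epsilon)\prod_{t\in U}(1+g_t).$$

Draw from $\nu$, and then change each plus sign to minus independently with probability $\delta$. The probability of obtaining $\epsilon$ is

$$(1-\delta)^{\#\{t\in W:\,\epsilon_t=1\}}\sum_U\delta^{|U|}\nu(\epsilon^U)\ \ge\ \nu(\epsilon)\prod_{t\in W}(1-\delta\epsilon_t+\delta g_t).$$

Summing over $\epsilon$ and averaging gives

$$\mathbf E_{\mathbf v}\prod_{t\in W}(1-\delta\epsilon_t+\delta g_t)\le1.\tag{5}$$

*Step 4: w.o.p. $\sum_{t\in W}g_t\ge cm$.* By Lemma 3(a,b), a window of $Cm$ consecutive ranks meets at most $C\ell^2$ faces, and $\hat p$ varies on it by at most $2\gamma$. So if $A$ lies in such a window and is determined by the features, Lemma 3(c) gives w.o.p.

$$\Big|\sum_{t\in A}(y_t-\hat p_t)\Big|\le C\ell^3\sqrt m.\tag{6}$$

By Lemma 4, the first $j$ features in the two orders differ by two sets of equal size inside one window. Since $m\gamma\le\sqrt m$, it follows that $\max_j|Y^{\mathbf u}_j-Y_j|\le C\ell^3\sqrt m$. The same bound then holds for $\max_j|G^{\mathbf u}_j-G_j|$.

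Call $k$ a *central jump* if $\hat p_k<\hat p_{k+1}$ and $\hat p_k\in[\frac13,\frac23]$. For such $k$ we have $Y_k=G_k$, and $c_1T<k<(1-c_1)T$ by (2). Let $|j-k|\le2C_0m$. By (6), $Y_j-G_j\le C\ell^3\sqrt m$, so $Y_j^{\mathbf u}-G_j^{\mathbf u}\le h$. With $n=\lceil T^{2/3}\rceil$, convexity gives

$$\frac{G^{\mathbf u}_j-G^{\mathbf u}_{j-n}}n\le\hat p^{\mathbf u}_j\le\frac{G^{\mathbf u}_{j+n}-G^{\mathbf u}_j}n ,$$

and both bounds equal $\hat p_k+O(\gamma+h/n)=\hat p_k+o(1)$. Thus every such $j$ satisfies (4).

Let $J_k=\{t\le k:\tilde a_t\ge a_{k+1}\}$ be the set of features that reflection carries across position $k$. Its members satisfy $\psi_{k+1}\le\psi_t\le\psi_{k+1}+2\theta$. By Lemma 4, both of their ranks are within $2C_0m$ of $k$. So at a central jump, every member of $J_k$ with label $1$ lies in $W$.

Next we show that w.o.p. $|J_k|\ge cm$ whenever $c_1T<k<(1-c_1)T$. By Chernoff's bound, $\psi_{k+1}\in[c,\pi-c]$, and at least $cm$ indices satisfy $0<\psi_t-\psi_{k+1}\le\theta/2$. For these indices,

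$$a_{k+1}\le a_t+\tfrac\theta2\sin\psi_t+O(\theta^2),\qquad \tilde a_t=a_t+2\theta\xi_t\sin\psi_t+O(\theta^2).$$

Given the angles, the $\xi_t$ are independent copies of one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Each such index with $\xi_t\ge\frac12$ belongs to $J_k$, so another Chernoff bound gives $|J_k|\ge cm$.

By (6), at every central jump $J_k$ therefore contains at least $cm$ members of $W$. We also have $g_t\ge\sum_{k:\,t\in J_k}(\hat p_{k+1}-\hat p_k)$, and the heights of the central jumps add up to at least $\frac13-2\gamma$. Hence $\sum_{t\in W}g_t\ge cm$.

*Step 5: conclusion.* Take $\delta=\ell/\sqrt L$. Since $\theta\ge\theta_0$, we have $m/\sqrt L\ge\ell^2/2$. On the intersection of $\mathcal A$ with the event of Step 4, the logarithm of the product in (5) is at least

$$-\delta\sum_{t\in W}\epsilon_t-\delta^2|W|+\frac\delta2\sum_{t\in W}g_t\ \ge\ -2\ell^2+c\ell^3\ \ge\ \ell^2 .$$

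By (5) and Markov's inequality, $\mathbf P_{\mathbf v}(\mathcal A)$ is negligible. ■

A cap $\mathcal C$ of angular radius $\alpha$ contains $N\ge c(\alpha/\theta_0)^{d-1}$ directions at mutual angles at least $\theta_0$. For nonnegative numbers, $\max_iz_i\ge\sum_iz_i-\sum_{i<j}\min(z_i,z_j)$. Thus (1), Lemma 5 and Markov's inequality give $e^{\Delta_{\mathcal C}}\ge N-1$ w.o.p. Since also $e^{\Delta_{\mathcal C}}\ge1$, w.o.p.

$$e^{\Delta_{\mathcal C}}\ge N/2\ge c\,(\alpha T^{2/3}\ell^{-15})^{d-1}.\tag{7}$$

**Lower Bound for Worst-Case Features.** A large cluster of features lets us embed splitable sequences. Put $n_0=\lceil\ell^3\rceil$ and $n=\lfloor c_1T/n_0\rfloor$. Choose $\mathbf z_0,\dots,\mathbf z_n\in\mathbb S$ so that the vectors $\mathbf z_i-\mathbf z_0$, $i\ge1$, are in general position. They have $M_d(n)$ splitable sign sequences $\chi$. For each $\chi$, choose a direction $\mathbf u_\chi$ that realizes it and gives the $\mathbf z_i$ distinct projections.

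Place $n_0$ features near each $\mathbf z_i$, $i\ge1$, and all the others near $\mathbf z_0$. Take them generically on $\mathbb S$, and so close to their centers that each cluster is an interval in every $\mathbf u_\chi$-order. Cluster $i$ then lies among the first $nn_0$ ranks if $\chi_i<0$, and among the last $nn_0$ ranks otherwise.

By (2) and (3), under $Q_{\mathbf u_\chi}$ the majority labels of the clusters spell out $\chi$ w.o.p. These events are disjoint for different $\chi$, so (1) gives

$$e^{\Delta}\ge\tfrac12M_d(n)\ge c\,(T\ell^{-3})^{d-1}.\tag{8}$$

**Upper Bounds.** For measures on $\{0,1\}^T$, write $\mu\preceq\nu$ if $\sum_y(\mu(y)-C\nu(y))_+$ is negligible for some constant $C$. This relation can be chained a bounded number of times.

Suppose $\nu_1,\dots,\nu_N$ have bounded total masses, and each $Q_{\mathbf v}$ in (1) satisfies $Q_{\mathbf v}\preceq\nu_i$ for some $i$. There are only polynomially many $Q_{\mathbf v}$, so

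$$\sum_y\max_{\mathbf v}Q_{\mathbf v}(y)\le CN.\tag{9}$$

Section 3 constructs such families.

**Summary of Main Theorems.** The lower bounds in the following theorems are (7) and (8). The expectations follow because $0\le\Delta_{\mathcal C}\le2(d-1)\ell$ almost surely, and the full expansions use Lemma 2.

**Theorem 6** *Let the features be independent and uniform on $\mathbb S$, and let $\mathcal C$ be a deterministic open cap of angular radius $\alpha\in(0,\pi]$, possibly depending on $T$. Then w.o.p.*

$$c\,(\alpha T^{2/3}\ell^{-15})^{d-1}\le e^{\Delta_{\mathcal C}}\le C\,(1+\alpha T^{2/3}\ell^{9})^{d-1}.$$

*Hence $\mathbf E\Delta_{\mathcal C}=(d-1)\log\max(1,\alpha T^{2/3})+O(\log\log T)$. In particular,*

$$\bar r_T=\tfrac32(\pi^2T)^{1/3}+\Big(\tfrac23(d-1)-\tfrac7{18}\Big)\log T+O(\log\log T).$$

**Theorem 7** *Every feature sequence in $\mathbb R^d$ satisfies $e^\Delta\le C(T\ell^{22})^{d-1}$, and some feature sequence on $\mathbb S$ satisfies $e^\Delta\ge c(T\ell^{-3})^{d-1}$. In particular,*

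$$r^*_T=\tfrac32(\pi^2T)^{1/3}+\Big(d-1-\tfrac7{18}\Big)\log T+O(\log\log T).$$

## 3. Analysis

For a permutation $\tau$ of $[T]$, let $\tau y$ be the sequence in which $y_t$ has moved to position $\tau(t)$, and put $Q^\tau(y)=Q(\tau y)$. Call $\tau$ *harmless* if $Q^\tau\preceq Q$. A product of boundedly many harmless permutations is harmless. We first find a large family of harmless permutations and then deduce the upper bounds.

### 3.1. Concentration of the Maximum Likelihood

We use the convex distance inequality of Talagrand (1995). If $\mu$ is a product probability measure with coordinates indexed by $B$, then

$$\mu(\mathcal E)\,\mu\{y:\operatorname{dist}(y,\mathcal E)\ge z\}\le e^{-z^2/4},$$

where

$$\operatorname{dist}(y,\mathcal E)=\sup_{\lambda\ge0,\ \|\lambda\|_2\le1}\ \inf_{y'\in\mathcal E}\ \sum_{B:\,y_B\ne y'_B}\lambda_B .$$

**Lemma 8** *Partition $[T]$ into blocks, and call two sequences equivalent if they have the same number of ones in each block. Let $\mathcal G$ have overwhelming $Q$-probability. Suppose that each $y\in\mathcal G$ admits weights $\lambda_B\ge0$ such that $\sum_B\lambda_B^2\le\ell^{-2}$ and*

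$$\log\Lambda(y')\ge\log\Lambda(y)-\sum_{B:\,y_B\ne y_B'}\lambda_B\quad\text{for all $y'$ equivalent to $y$}.\tag{10}$$

*Then every permutation that preserves each block is harmless.*

**Proof** Let $\bar Q$ be $Q$ averaged over each equivalence class. It is invariant under the permutations in question, so it suffices to prove $Q\preceq\bar Q\preceq Q$.

Let $f=Q/\bar Q$. Fix a class and let $\mu$ be its uniform measure, which is a product over the blocks. On the class, $f$ is proportional to $\Lambda$ and has mean $1$. By (10) and Talagrand's inequality, for $z>0$ and $j\ge1$,

$$\mu(f\le z)\,\mu(\mathcal G,\ f\ge e^jz)\le e^{-j^2\ell^2/4}.\tag{11}$$

Let $f_0$ be a median of $f$, so $f_0\le2$. Taking $z=f_0$ gives

$$\mathbf E_\mu[f;\ \mathcal G,\ f\ge ef_0]\le\eta:=4\sum_{j\ge1}e^{j+1-j^2\ell^2/4},$$

which is negligible. Averaging over classes, $Q(f>2e)\le Q(\mathcal G^c)+\eta$. Hence $Q\preceq\bar Q$.

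For the converse, the classes with $\mathbf E_\mu[f;\mathcal G^c]>\frac1{20}$ have total mass at most $20Q(\mathcal G^c)$, under both $Q$ and $\bar Q$. On any other class $1\le ef_0+\eta+\frac1{20}$, so $f_0\ge\frac13$. Therefore $\mu(\mathcal G^c,f\ge f_0)\le\frac3{20}$, and so $\mu(\mathcal G,f\ge f_0)\ge\frac14$. Now (11) with $z=f_0/e$ and $j=1$ gives $\mu(f\le\frac1{3e})\le4e^{-\ell^2/4}$. Hence $\bar Q\preceq Q$. ■

Set
$$b=\lfloor T^{1/3}\ell^{-9}\rfloor,\qquad H=T^{2/3}\ell^{11}.$$

**Lemma 9** *The following permutations are harmless:*

(i) *those that preserve each block of a partition into intervals of length at most $2b$;*

(ii) *involutions that move at most $T^{2/3}\ell^{-7}$ indices, all lying in $[H,T-H]$, each by at most $7T^{2/3}$.*

**Proof** We apply Lemma 8, with $\mathcal G$ given by Lemma 3.

(i) For a block $B$, let $q$ be the point of $[\min_B\hat p,\max_B\hat p]$ nearest to $\frac12$, and set

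$$\lambda_B=\big(\log P_{\hat p}(y_B)-\log P_q(y_B)\big)_+ .$$

Replacing $\hat p$ by these constants on any collection of blocks preserves monotonicity. Moreover, $P_q(y_B)$ depends only on the number of ones in $B$. Thus (10) holds.

We have $\lambda_B=0$ unless $\hat p$ jumps inside $B$, which happens for at most $CT^{1/3}$ blocks. For such a block put $\sigma^2=q(1-q)>0$, so that $\hat p_t(1-\hat p_t)\le\sigma^2$ on $B$. On $B$, $\phi$ varies by at most $2\gamma$. Since $dp/d\phi=2\sqrt{p(1-p)}$, we get $|\hat p_t-q|\le4\sigma\gamma$. From $\log z\le z-1$,

$$\log\frac{P_{\hat p}(y_B)}{P_q(y_B)}\le\sum_{t\in B}\frac{(\hat p_t-q)(y_t-q)}{\sigma^2}.\tag{12}$$

Suppose first that $\sigma\sqrt b\ge\ell$. Write $y_t-q=(\hat p_t-q)+(y_t-\hat p_t)$. The second part cancels on every face contained in $B$. By Lemma 3(c), the right side of (12) is at most

$$32b\gamma^2+\frac{8\gamma}\sigma\big(\ell\sigma\sqrt{2b}+\ell^2\big)\le C\ell\gamma\sqrt b .$$

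Suppose next that $\sigma\sqrt b<\ell$. Then $q\neq\frac12$, and by symmetry we may assume $q<\frac12$, so that $q=\max_B\hat p$. The terms of (12) with $y_t=1$ are nonpositive, and each other term is at most $8\sigma\gamma$. The sum is at most $16b\sigma\gamma\le16\ell\gamma\sqrt b$.

Altogether $\sum_B\lambda_B^2\le CT^{1/3}\ell^2\gamma^2b\le C\ell^{-3}$.

(ii) Take the transposed pairs and the remaining singletons as blocks, and let $A$ be the set of moved indices. Put $\sigma_t^2=\hat p_t(1-\hat p_t)$, so that $\sigma_t\asymp\min(\phi_t,\frac\pi2-\phi_t)$. By Lemma 3(a), $\sigma_t\ge c\gamma\ell^7$ on $A$.

For a pair $B=\{i,j\}$ let

$$\lambda_B=\mathbf 1\{y_i\ne y_j\}\,|\operatorname{logit}\hat p_j-\operatorname{logit}\hat p_i|,$$

and give singletons weight zero. Keeping $\hat p$ unchanged proves (10).

We have $|\phi_i-\phi_j|\le2\gamma$, so $\sigma_i\asymp\sigma_j$. Since $d\operatorname{logit}p/d\phi=2/\sqrt{p(1-p)}$, the logits differ by at most $C\gamma/\sigma_i$. If $y_i\ne y_j$, then one of the two residuals has absolute value at least $\frac13$. Therefore

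$$\sum_B\lambda_B^2\le C\gamma^2\sum_{t\in A}\frac{(y_t-\hat p_t)^2}{\sigma_t^2}.$$

Now use $(y_t-q)^2=q(1-q)+(1-2q)(y_t-q)$ and Lemma 3(c). A face $F$ of slope $q$ that meets $A$ contributes at most $2|A\cap F|+2\ell^2/(q(1-q))$ to the last sum. Grouping the faces by Lemma 3(a), we obtain

$$\sum_B\lambda_B^2\le C\gamma^2|A|+C\ell^4\sum_{j\ge c\ell^7}j^{-2}\le C\ell^{-3}.\qquad■$$

**Lemma 10** *Call $t$ far for a permutation $\tau$ if $|\tau(t)-t|>b$. Suppose that every far $t$ satisfies $2H\le t\le T-2H$ and $|\tau(t)-t|\le2T^{2/3}$, and that*
$$\sum_{t\text{ far}}|\tau(t)-t|\le T\ell^{-17}.$$
*Then $\tau$ is harmless.*

**Proof** Think of an item at position $t$ with destination $\tau(t)$, and call it *near* if it is not far. Cut $[T]$ into segments after each multiple $k$ of $2b$. The near items that must cross the cut at $k$ lie in $(k-b,k+b]$. Exchange as many pairs of them as possible, pairing items that cross in opposite directions. This defines a permutation $\tau_1$ of type (i), and it puts every exchanged item in its destination segment.

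Equally many items cross each cut in the two directions. Hence the near items left over at a cut are no more numerous than the far items crossing it. A far item crosses at most $2|\tau(t)-t|/b$ cuts. So the set $A$ of positions still holding an item in the wrong segment satisfies

$$|A|\le3T\ell^{-17}/b\le T^{2/3}\ell^{-7},\qquad A\subset[H,T-H].$$

Each segment holds as many wrong items as it lacks. Some permutation $\tau_2$ of $A$ therefore puts all items in their destination segments, and it moves none by more than $b'=\lceil3T^{2/3}\rceil$. Then $\tau=\tau_3\tau_2\tau_1$, with $\tau_3$ of type (i).

Repeat the construction for $\tau_2$, with $b'$ in place of $b$. There are now no far items. Thus $\tau_2$ is a product of two permutations of $A$, each preserving a partition into intervals of length at most $2b'$. Every cycle is a product of two involutions of its support, so $\tau_2$ is a product of four permutations of type (ii). Lemma 9 completes the proof. ■

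### 3.2. Proof of the Upper Bounds

#### 3.2.1. Random Features

Let $\theta_1=b/(C_0T)$. Cover $\mathcal C$ by $N\le C(1+\alpha/\theta_1)^{d-1}$ caps of radius $\theta_1$, with deterministic centers $\mathbf u_i$. By Lemma 4, w.o.p. every generic $\mathbf v\in\mathcal C$ has a center whose ranks all differ from those of $\mathbf v$ by at most $b$. The permutation between the two orders has no far index, so $Q_{\mathbf v}\preceq Q_{\mathbf u_i}$ by Lemma 10. Now (9) proves the upper bound in Theorem 6. ■

#### 3.2.2. Arbitrary Features

A sufficiently small generic perturbation of the features cannot decrease the regret. Indeed, each of the finitely many weak orders induced by weight vectors is refined by a strict order of the perturbed features. We may therefore assume that the features are generic.

We use the cutting theorem (Chazelle, 1993). For $n$ hyperplanes in $\mathbb R^k$ and $1<\rho\le n$, the space can be divided into $O(\rho^k)$ possibly unbounded simplices, the interior of each meeting at most $n/\rho$ of the hyperplanes. Apply it to the hyperplanes $(\mathbf x_s-\mathbf x_t)^\perp$ in the two charts $w_1=\pm1$, with $\rho=T\ell^{22}$. Every strict order is induced from the interior of one of the $O(\rho^{d-1})$ simplices. By (9), it suffices to find one dominating measure of bounded mass for each simplex.

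Fix a simplex, and number the features by their ranks for one generic point of its interior. Let $D_t$ count the indices $s$ for which $(\mathbf x_s-\mathbf x_t)^\perp$ meets the interior. Then $\sum_tD_t\le T\ell^{-22}$. Define

$$E=\{t:D_t>T^{2/3}\}\ \cup\ \{t\notin[3H,T-3H]:D_t>b/2\}.$$

This set depends only on the simplex, and $|E|\le2T\ell^{-22}/b\le T^{2/3}$.

Let $\mathbf v$ be the direction of any generic interior point, and let $\operatorname{rk}(t)$ be the $\mathbf v$-rank of $t$. Then $|\operatorname{rk}(t)-t|\le D_t$. Let $\tau$ fix $E$ pointwise and arrange $E^c$ in $\mathbf v$-order on the positions $E^c$.

*The permutation $\tau$ is harmless.* The increasing bijection from $\operatorname{rk}(E^c)$ to $E^c$ minimizes total displacement among all bijections between these sets. By the triangle inequality,

$$\sum_t|\tau(t)-t|\le2\sum_tD_t\le T\ell^{-17}.$$

Suppose $\tau(t)>t$; the other case is symmetric. By counting, some $s\in E^c$ with $s\ge\tau(t)$ has $\tau(s)<\tau(t)$. Then $\operatorname{rk}(s)<\operatorname{rk}(t)$, so

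$$\tau(t)-t\le s-t\le D_s+D_t\le2T^{2/3}.$$

If $t\notin[2H,T-2H]$, then $s,t\notin[3H,T-3H]$, and hence $D_s+D_t\le b$. Thus Lemma 10 applies.

*The indices in $E$.* Let $y^{\mathbf v}$ satisfy Lemma 3(b), and let $\hat p$ be its optimal vector. Put $p_t=\hat p_{\operatorname{rk}(t)}$, so that $\Lambda(y^{\mathbf v})=P_p(y)$.

Define $p'_t=p_t$ for $t\notin E$. For $t\in E$, let $k$ be the number of elements of $E^c$ below $t$. Let $j$ be the $k$th smallest element of $\operatorname{rk}(E^c)$, with $j=1$ if $k=0$, and put $p'_t=\hat p_j$. Then $\tau p'$ is nondecreasing, and $|j-t|\le|E|\le T^{2/3}$.

Lemma 3(b) now gives $|p_t-p_t'|\le\delta_t$, where

$$\delta_t=\begin{cases}0,&t\notin E,\\ C\ell^2D_t/T,&D_t>T^{2/3},\\ C\gamma H/T,&\text{otherwise.}\end{cases}$$

In the last case we used that the two values of $\phi$ differ by at most $2\gamma$ and lie within $CH/T$ of $0$ or of $\pi/2$. Summing,

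$$\sum_t\delta_t\le C\ell^{-20}+C\ell^{-22}\gamma H/b\le C.$$

Consider the kernel $K(y,y')=\prod_t(\mathbf 1\{y_t=y'_t\}+\delta_t)$, which depends only on the simplex. It multiplies total mass by $\prod_t(1+2\delta_t)\le C$. Comparing the factors one at a time,

$$\Lambda(y^{\mathbf v})=P_p(y)\le\sum_{y'}K(y,y')P_{p'}(y')\le\sum_{y'}K(y,y')\Lambda(\tau y').$$

Hence $Q_{\mathbf v}\preceq KQ^\tau\preceq KQ$. The measure $KQ$ has bounded mass and does not depend on $\mathbf v$. By (9), $e^\Delta\le C\rho^{d-1}$, which completes the proof of Theorem 7. ■

## Appendix A. Technical Lemmas for a Known Direction

For rational $q\in[0,1]$, a *$q$-excursion* is a binary word whose centered partial sums $Y_j-qj$ are nonnegative and end at zero. The faces decompose every sequence uniquely into excursions of strictly increasing slopes, and every such concatenation has these excursions as its faces.

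Let $e_q(n)$ be the probability that $n$ independent Bernoulli($q$) variables form a $q$-excursion, with $e_q(0)=1$. Put

$$\beta_{n,k}=\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k},\qquad\beta_n=\sum_{k=0}^n\beta_{n,k}.$$

The path-counting formula of Bizley (1954), with each path weighted by its probability, states that

$$\sum_{n\ge0}e_q(n)z^n=\exp\sum_{n\ge1:\ qn\in\mathbb Z}\frac{\beta_{n,qn}}nz^n.\tag{13}$$

The maximum likelihood factors over the faces. Multiplying (13) over $q$ therefore gives

$$I(z):=\sum_{T\ge0}I_Tz^T=\exp\sum_{n\ge1}\frac{\beta_n}nz^n .$$

**Proof of Lemma 2** We have $\beta_n=\sqrt{\pi n/2}+\frac23+O(n^{-1/2})$ (Szpankowski, 1998). Put $a=\pi/\sqrt2$. Then $\log I(z)-a(1-z)^{-1/2}+\frac23\log(1-z)$ has absolutely summable Taylor coefficients. Hence, for $\zeta=s+i\omega$ with $0<s\le1$ and $|\omega|\le\pi$,

$$I(e^{-\zeta})=\zeta^{-2/3}\exp\big(a\zeta^{-1/2}+\kappa(\zeta)\big),$$

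where $\kappa$ is bounded and has a real limit at $0$.

Apply Cauchy's formula $I_T=\frac1{2\pi}\int_{-\pi}^\pi I(e^{-\zeta})e^{T\zeta}d\omega$ at the saddle point $s=\frac12(\pi/T)^{2/3}$. For $|\omega|\le s^{5/4}\ell$,

$$T\zeta+a\zeta^{-1/2}=3Ts-\tfrac38as^{-5/2}\omega^2+o(1).$$

For larger $|\omega|$ we have $\Re\zeta^{-1/2}\le(s^2+\omega^2)^{-1/4}\le s^{-1/2}-c\ell^2$, so that range makes a negligible relative contribution. Therefore

$$I_T\asymp s^{5/4}e^{Ts}I(e^{-s})\asymp s^{7/12}e^{3Ts},\tag{14}$$

which proves the lemma. ■

**Proof of Lemma 3** With the same $s$, let $N_{n,k}$ be independent Poisson variables with means $e^{-sn}\beta_{n,k}/n$. We regard $N_{n,k}$ as a number of *atoms* of length $n$ and slope $k/n$. Let $n_q$ be the total length of the atoms of slope $q$.

By (13), $\mathbf P(n_q=n)$ is proportional to $e_q(n)e^{-sn}$. So the face lengths under $Q$ are distributed as $(n_q)$ conditioned on $\sum_qn_q=T$. By (14), this event has probability of order $T^{-5/6}$. It thus suffices to establish the atom counts below without conditioning.

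Stirling's formula gives $\beta_{n,k}\asymp\sqrt{n/((k+1)(n-k+1))}$. The distance from $\arcsin\sqrt{k/n}$ to its neighbors is of order $((k+1)(n-k+1))^{-1/2}$. So for every interval $J\subset[0,\pi/2]$,

$$c\sqrt n\,|J|-C\le\sum_{k:\ \arcsin\sqrt{k/n}\in J}\beta_{n,k}\le C\sqrt n\,|J|+C.$$

Divide $[0,\pi/2]$ into equal intervals of length between $\gamma/4$ and $\gamma/3$. In each interval, the expected number of atoms is at most

$$C\sum_ne^{-sn}(\gamma n^{-1/2}+n^{-1})\le C\ell^2,$$

and the expected number with length in $[T^{2/3},2T^{2/3}]$ is at least $c\ell^2$. By Poisson tail bounds, the counts themselves satisfy these bounds w.o.p., with other constants. The expected number of atoms longer than $\ell^2T^{2/3}$ is negligible. This proves (a).

It also shows that each grid interval contains $\phi_t$ for at least $c\gamma T$ indices. If $\phi_j-\phi_i>\gamma$, then $(\phi_i,\phi_j)$ contains at least $(\phi_j-\phi_i)/\gamma$ grid intervals, so $j-i\ge cT(\phi_j-\phi_i)$. This proves (b).

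Given the slopes and lengths, a face of slope $q$ and length $n$ is a Bernoulli($q$) word conditioned to be an excursion. By (13), $e_q(n)\ge\beta_{n,qn}/n\ge1/(n(n+1))$. Events that are negligible for independent labels therefore remain negligible after conditioning. Bernstein's inequality now gives (c).

For (d), let $q\in[\frac14,\frac34]$. By the Berry–Esseen theorem, the unconditioned centered walk, started at height at most $h$, is negative $h^2$ steps later with probability at least $c$. An excursion with more than $(\ell^2+2)h^2$ visits to $[0,h]$ must survive at least $\ell^2$ successive disjoint trials of this kind. By the strong Markov property, this has probability at most $(1-c)^{\ell^2}$. Summing the visits over at most $CT^{1/3}$ faces gives (d). ■
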